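\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\PP}{\operatorname{P}}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}

\title{An Asymptotic \v{S}id\'ak--Ville Inequality for the\\ Sequential Detection of Dependent Side Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Independent patients are monitored for $d$ binary side effects whose joint law is unknown. Each side effect has its own one-sided sequential rule, and the false alarm probabilities of these rules sum to $\lambda$. The usual guarantee for the overall false alarm probability is Bonferroni's bound $\lambda$. We prove that, as the individual levels tend to zero, this probability is at most $1-e^{-\lambda}+o(1)$, its value under independence, in three settings.

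The first consists of likelihood ratio tests and their mixtures, with bounded total nominal level and with null and alternative rates bounded away from each other and from $0$ and $1$. The dependence is arbitrary, and $d$ may be exponential in the number of patients. The second allows arbitrary stopping boundaries, rates and dependence, provided that the influence of the first patient vanishes. The third allows all increasing rules that satisfy a Lyapunov condition. It requires rates bounded away from $0$ and $1$, correlations bounded away from their smallest possible values, and a mild bound on $d$ in terms of the levels.

Two counterexamples show that the bound can fail outside these settings. As a consequence, in the nonarithmetic case with common rates and $d\to\infty$, parallel Wald tests at \v{S}id\'ak's level are optimal to within $o(1)$ patients among procedures that monitor each side effect separately and are valid under every dependence.
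\end{abstract}

\section{Introduction}

Wang and Boukai (2024) proposed a curtailed sequential test for the early detection of two side effects of a treatment. Their test can be designed without knowing the correlation between the side effects, because the Type~I error is split between them. Their comparison of the Average Sample Number (ASN) with its value under independence depends on the sign of that correlation, and for more than two side effects they suggest working in pairs. Surveillance programs, however, follow many side effects at once. This paper asks how much worse than independence an unknown joint law can then be.

In the sequential literature, unknown dependence is handled by the union bound and its stepwise forms, or by averaging martingales. See De and Baron (2012), Bartroff and Song (2014), Bharti, Pal and Sulam (2026) and Dubey and Huo (2026). The product bound is known under positive dependence (Harris, 1960; Slepian, 1962; Esary, Proschan and Walkup, 1967) and for two-sided Gaussian tests (\v{S}id\'ak, 1967). For one-sided Gaussian tests with one look and a common threshold, Mulgund (2026a,b) recently proved that the regular simplex is the worst correlation structure. Jin, Ke and Wang (2026) discuss what this means for testing. The Gaussian approximation of Chernozhukov, Chetverikov and Kato (2013) transfers such results to fixed-sample sums when $\log d$ is a small power of the sample size. These results do not reach the basic sequential case. Wald tests with a fixed effect size and level $\alpha/d$ stop after order $\log d$ patients, and a normal approximation is not available in that range.

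Let $\theta_j$ be the probability of side effect $j$ and $\theta_j^0$ its acceptable value. The hypotheses are
\begin{equation}\label{hyp}
H_0:\ \theta_j\le\theta_j^0\ \text{for all } j\qquad\text{against}\qquad H_1:\ \theta_j>\theta_j^0\ \text{for some } j.
\end{equation}
The union bound is attained when the false alarms exclude one another. We show that, under the conditions of our theorems, the independence of the \emph{patients} prevents this: rare false alarms asymptotically exclude one another no more than independent events do.

In Section~\ref{s2} we prove this for likelihood ratio rules with separated rates under every joint law. The result sharpens the combination of Ville's (1939) inequality with the union bound. In Section~\ref{s3} we treat arbitrary boundaries when the first patient has little influence. In Section~\ref{s4} we treat general increasing rules, which need not be based on an approximately normal statistic. The result is an asymptotic Harris inequality whose only dependence assumption is pairwise and permits strong negative correlation. Section~\ref{s5} draws the consequences for the Type~I error and the ASN, and Section~\ref{s6} gives two counterexamples. The supporting lemmas are in the Technical Derivations.

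\section{The Multivariate Sequential Test}\label{s2}

Let $X_n=(X_{n1},\dots,X_{nd})$, $n\ge1$, be i.i.d.\ vectors in $\{0,1\}^d$, and let $\F_n$ be generated by the first $n$ of them. We call $(X_{nj})_{n\ge 1}$ \emph{stream} $j$, and write
\[
\theta_j=EX_{1j}\in(0,1),\quad \sigma_j^2=\theta_j(1-\theta_j),\quad C_{ij}=\operatorname{Cov}(X_{1i},X_{1j}),\quad S_{nj}=\sum_{t\le n}X_{tj},
\]
and $C_{ij}^-=\max\{-C_{ij},0\}$. Until Section~\ref{s5} we take $\theta_j=\theta_j^0$. Stream $j$ raises an alarm at its own stopping time $M_j$. With horizon $N$, we reject $H_0$ if $M:=\min_jM_j\le N$. Put
\[
p_j=\PP(M_j\le N),\qquad p=\max_jp_j,\qquad \lambda=\sum_jp_j .
\]

We begin with likelihood ratio rules. For a measure $\pi_j$ on $(\theta_j,1)$ of total mass $a_j<1$, let
\begin{equation}\label{lr}
v_j(n)=\int\Big(\frac{\vartheta}{\theta_j}\Big)^{S_{nj}}\Big(\frac{1-\vartheta}{1-\theta_j}\Big)^{n-S_{nj}}\pi_j(d\vartheta),\qquad M_j=\inf\{n: v_j(n)\ge1\}.
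\end{equation}
A point mass gives Wald's one-sided test with threshold $1/a_j$, and a general $\pi_j$ gives the mixture test of Robbins (1970). Since $v_j$ is a nonnegative martingale, Ville's inequality gives $p_j\le a_j$.

\begin{thm}\label{t1}
Fix $\kappa>0$ and $\Lambda<\infty$. There is a function $\omega$, depending only on $\kappa$ and $\Lambda$, with $\omega(a)\to0$ as $a\to0$, for which the following holds. Suppose that $\theta_j\ge\kappa$, that $\pi_j$ is supported in $[\theta_j+\kappa,1-\kappa]$, that $a_j\le a$ for all $j$, and that $\sum_ja_j\le\Lambda$. Then, for every $d$, every $N\le\infty$ and every joint law, the rules \eqref{lr} satisfy
\[
\PP(M\le N)\le 1-e^{-\lambda}+\omega(a)\le 1-\exp\Big(-\sum_ja_j\Big)+\omega(a).
\]
When $N=\infty$, the events $\{M\le N\}$ and $\{M_j\le N\}$ mean that the stopping time is finite.
\end{thm}

The idea is as follows. To exclude later alarms, an alarm must lower their conditional expected number. We show that this number is almost constant over a long stretch of patients after most of the relevant times. The patients in that stretch are exchangeable. Hence a short block of patients that causes an alarm cannot lower the number much, because similar blocks recur many times in the stretch.

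\begin{proof}
It suffices to take $N<\infty$. Fix $B\ge\max\{\Lambda,1\}$ and $\eps\in(0,1)$. The letter $K$ denotes constants depending only on $\kappa,\Lambda,B$. Put
\[
V(t)=\sum_jv_j(t),\qquad \Gamma_t=\Big\{\max_{n\le t}V(n)\le B\Big\}.
\]
By Ville's inequality, $\PP(\Gamma_t\text{ fails for some }t)\le\Lambda/B$. For $1\le m\le N$ let $y_{jm}(t)=\PP(M_j=m\mid\F_t)$, and set $y_{jm}=0$ for other $m$. Let $y_m=\sum_jy_{jm}$, so that $Y_m:=y_m(m)$ is the number of alarms at time $m$. For $t\le0$, $\F_t$ is trivial and $\Gamma_t$ is the sure event.

\medskip\noindent\emph{Step 1: the total interaction between streams is bounded.}
We have
\begin{equation}\label{basic}
\sum_{m\ge t}y_{jm}(t)\le v_j(t),\qquad y_{jm}(t)\le \frac{Kv_j(t)}{\sqrt{m-t}}\quad(0\le t<m).
\end{equation}
The first bound is Ville's inequality. For the second, note that $v_j$ decreases at an unaffected patient. Thus $M_j=m$ forces $S_{mj}$ to equal the least count $k$ for which $v_j(m)\ge1$. Hence $y_{jm}(t)\le E[v_j(m);S_{mj}=k\mid\F_t]$. This is $v_j(t)$ times an average of point probabilities of $\mathrm{Bin}(m-t,\vartheta)$ laws with $\kappa\le\vartheta\le1-\kappa$.

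Since the streams are binary, there are $\F_{t-1}$-measurable coefficients with
\[
v_j(t)-v_j(t-1)=e_j(t)(X_{tj}-\theta_j),\qquad y_{jm}(t)-y_{jm}(t-1)=e_{jm}(t)(X_{tj}-\theta_j).
\]
The assumptions give $e_j(t)\ge\kappa v_j(t-1)$ and $v_j(t)\le v_j(t-1)/\kappa$. Therefore, by \eqref{basic},
\begin{equation}\label{dom}
\sum_m|e_{jm}(t)|\le Ke_j(t).
\end{equation}
Define
\[
J_t=\one_{\Gamma_{t-1}}\sum_{i,j}|C_{ij}|e_i(t)e_j(t)+\one_{\Gamma_{t-1}\setminus\Gamma_t}.
\]
We claim that
\begin{equation}\label{J}
\sum_tEJ_t\le K.
\end{equation}
Write $|C_{ij}|=C_{ij}+2C_{ij}^-$. The terms with $C_{ij}$ add up to the expected quadratic variation of $V$ stopped when it exceeds $B$, which is at most $B\Lambda/\kappa$. If $C_{ij}<0$, then $C_{ij}^-E[e_i(t)e_j(t)]$ is the decrease of $E[v_iv_j]$ at time $t$. These decreases sum to at most $a_ia_j$, which proves \eqref{J}.

\medskip\noindent\emph{Step 2: choice of a lag.}
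For each integer $s\ge1$ choose integers $r=r(s)\ge2$ and $w=w(s)\ge rs$ such that
\begin{equation}\label{rw}
B(r\kappa^s)^{-1/2}\le\eps,\qquad 2B\kappa^{-rs}e^{-w\kappa^2/2}\le\eps.
\end{equation}
Put
\[
U_m(t)=\sum_{|m'-m|\le w}y_{m'}(t),\qquad c_m=y_m(m-s),\qquad \bar c_m=c_m\one_{\Gamma_{m-s}},\qquad \nu_m=U_m(m-s).
\]
We claim that if $a$ is small enough in terms of $\kappa,\Lambda,B,\eps$, then there is an $s$ such that no alarm is possible by time $s$ and
\begin{equation}\label{near}
\sum_mE[\bar c_m\nu_m]\le\eps.
\end{equation}

Let $J_{t,m}=\one_{\Gamma_{t-1}}\sum_{i,j}|C_{ij}|\,|e_{im}(t)|\,e_j(t)$. By \eqref{dom} and \eqref{J}, $\sum_{t,m}EJ_{t,m}\le K$. As $y_m$ and $U_m$ are nonnegative martingales, \eqref{dom} also gives
\[
E[\one_{\Gamma_t}y_m(t)U_m(t)]\le E[\one_{\Gamma_{t-1}}y_m(t-1)U_m(t-1)]+K\,EJ_{t,m}.
\]
Let $s'>s$, and suppose that no alarm is possible by time $s'$. Sum the last inequality over $m-s'<t\le m-s$ and over $m>s'$. By \eqref{basic}, $y_m(m-s')\le K/\sqrt{s'}$ on $\Gamma_{m-s'}$. Also $\sum_mEU_m\le(2w+1)\Lambda$. We obtain
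\begin{equation}\label{band}
\sum_mE[\bar c_m\nu_m]\le\frac{Kw(s)}{\sqrt{s'}}+K\sum_{t,m:\ s\le m-t<s'}EJ_{t,m}.
\end{equation}
Choose $1=s_1<s_2<\cdots$ so that the first term is at most $\eps/2$ for $(s,s')=(s_k,s_{k+1})$. The ranges of summation in the second term are disjoint for different $k$. So that term is at most $\eps/2$ for some $k\le k^*:=\lceil K/\eps\rceil$. Finally, no alarm is possible by time $s_{k^*+1}$ if $a<\kappa^{s_{k^*+1}}$. This proves \eqref{near}, and we fix such an $s$.

\medskip\noindent\emph{Step 3: telescoping.}
Let
\[
R_n=\sum_{m>n}E[c_m\mid\F_n],\qquad H_n=\one_{\Gamma_{n-s}}\one[M\ge n]\,e^{-R_n},\qquad G_n=H_n\one[Y_n=0].
\]
Then $G_0=e^{-\lambda}$ and $G_N\le\one[M>N]$. Since $E[R_n+c_n\mid\F_{n-1}]=R_{n-1}$, Jensen's inequality gives
\[
E[H_ne^{-c_n}]\ge EG_{n-1}-\PP(\Gamma_{n-s-1}\setminus\Gamma_{n-s}).
\]
Now use $G_n\ge H_n(1-Y_n)$, $e^{-c_n}\le1-c_n+c_n^2$ and $H_nc_n^2\le\bar c_n\nu_n$. Summing over $n$,
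\begin{equation}\label{tele}
\PP(M>N)\ge e^{-\lambda}-\frac{\Lambda}{B}-\eps-\sum_mE[H_m(Y_m-c_m)].
\end{equation}

\medskip\noindent\emph{Step 4: an alarm does not suppress later alarms.}
Fix $m>s$ and let $t=m-s$. In this step all probabilities and expectations are conditional on $\F_t$, and we assume that $\Gamma_t$ holds. Call a stream $l$ with $M_l>t$ \emph{deep} if $v_l(t)<\kappa^{rs}$, and \emph{shallow} otherwise. A deep stream cannot raise an alarm by time $t+rs$. Put
\[
Z_\infty=\sum_{l\text{ deep}}\one[M_l\le N],\qquad Z(n)=E[Z_\infty\mid\F_n],\qquad \Delta_m=E|Z(t+rs)-Z(t)|.
\]
Then $Z(t)\le B$, and $Z_\infty$ is invariant under permutations of the patients $t+1,\dots,t+rs$.

There are at most $B\kappa^{-rs}$ shallow streams. For each of them,
\[
\PP(t+w<M_l\le N)\le E\min\{1,v_l(t+w)\}\le2e^{-w\kappa^2/2}.
\]
For the last inequality, split according to whether the frequency of side effect $l$ among the next $w$ patients exceeds $\theta_l+\kappa/2$. Then apply Hoeffding's inequality under $\theta_l$ and under $\vartheta$. By \eqref{rw}, the expected number of future alarms from shallow streams is at most $\nu_m+\eps$.

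Since $t+rs\ge m+s$, the deep streams contribute exactly $Z(m)$ to $R_m$. The shallow streams contribute a nonnegative amount with expectation $\sum_{l\text{ shallow}}\PP(m<M_l\le N)$. Hence the $\F_t$-measurable variable $\widetilde H=\one[M>t]e^{-Z(t)}$ satisfies
\begin{equation}\label{Ht}
H_m-\widetilde H\le(Z(t)-Z(m))_+,\qquad E[\widetilde H-H_m]\le\nu_m+\eps+\Delta_m.
\end{equation}

Fix $j$. The indicator $g=\one[M_j=m,\ Z(m)<Z(t)]$ is a function of the block of patients $t+1,\dots,t+s$, with mean $\gamma\le y_{jm}(t)$. Let $\bar g$ be the average of the same function over the $r$ consecutive blocks of length $s$. Then $E|\bar g-\gamma|\le\sqrt{\gamma/r}$. By the invariance of $Z_\infty$,
\begin{align*}
E[gZ(m)]=E[gZ_\infty]=E[\bar gZ(t+rs)]&\ge E\big[\bar g\min\{Z(t+rs),Z(t)\}\big]\\
&\ge\gamma\,(Z(t)-\Delta_m)-B\sqrt{\gamma/r}.
\end{align*}
The probability $y_{jm}(t)$ is either zero or at least $\kappa^s$. So, by \eqref{rw},
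\[
E\big[\one[M_j=m](Z(t)-Z(m))_+\big]\le y_{jm}(t)(\Delta_m+\eps).
\]
Sum over $j$ and combine this with \eqref{Ht} and the identity
\[
E[H_m(Y_m-c_m)]=E[(H_m-\widetilde H)Y_m]+c_mE[\widetilde H-H_m].
\]
Since $H_m=0$ off $\Gamma_t$, removing the conditioning gives
\begin{equation}\label{palm}
E[H_m(Y_m-c_m)]\le E[\bar c_m(\nu_m+2\eps+2\Delta_m)].
\end{equation}

\medskip\noindent\emph{Step 5: $\Delta_m$ is small on average.}
On $\Gamma_t$ we have $\Delta_m=2E[(Z(t)-Z(t+rs))_+\mid\F_t]\le2B$. Stop $Z$ at the first $n$ at which $\Gamma_n$ fails. By \eqref{dom}, the stopped increment at time $n$ has conditional variance at most $KJ_n$. If stopping occurs, bound $(Z(t)-Z(t+rs))_+$ by $B$. This gives
\[
\Delta_m^2\le K\,E\Big[\sum_{t<n\le t+w}J_n\ \Big|\ \F_t\Big]\quad\text{on }\Gamma_t .
\]
Let $x_m=\sum_{m-w<m'\le m}\bar c_{m'}$, which is $\F_{m-s}$-measurable. Exchanging the order of summation and conditioning on $\F_{m'-s}$,
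\[
\sum_mE[\bar c_mx_m]\le\sum_{m'}E[\bar c_{m'}\nu_{m'}]\le\eps .
\]
Hence the terms with $x_m>\sqrt\eps$ contribute at most $2B\sqrt\eps$ to $\sum_mE[\bar c_m\Delta_m]$.

Over any $w$ consecutive values of $m$, the sum of $\bar c_m\one[x_m\le\sqrt\eps]$ is at most $\sqrt\eps$. To see this, consider the last such $m$ with $x_m\le\sqrt\eps$. Therefore, by \eqref{J},
\[
\sum_mE\big[\bar c_m\one[x_m\le\sqrt\eps]\Delta_m^2\big]\le K\sqrt\eps\sum_nEJ_n\le K\sqrt\eps .
\]
As $\sum_mE\bar c_m\le\Lambda$, the Cauchy--Schwarz inequality gives $\sum_mE[\bar c_m\Delta_m]\le K\eps^{1/4}$. With \eqref{near}, \eqref{tele} and \eqref{palm},
\[
\PP(M>N)\ge e^{-\lambda}-\Lambda/B-K\eps^{1/4}
\]
for all sufficiently small $a$. Choose $B$ large and then $\eps$ small.
\end{proof}

\section{Asymptotic Properties of General Boundaries}\label{s3}

From now on, limits are taken along an arbitrary sequence of models in which $d$, the finite horizon $N$, the rates, the rules and the joint law may all vary. The error terms are therefore uniform over the joint laws allowed.

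Let $A_j$ be the event that stream $j$ raises an alarm by time $N$. We call it \emph{increasing} if it persists when any $X_{nj}$ is changed from $0$ to $1$. In that case $u_j(n)=\PP(A_j\mid\F_n)$ satisfies
\begin{equation}\label{D}
u_j(n)-u_j(n-1)=D_j(n)(X_{nj}-\theta_j),\qquad \sum_nE[\sigma_j^2D_j(n)^2]\le p_j,
\end{equation}
where $D_j(n)\ge0$ is $\F_{n-1}$-measurable. Put
\[
T_n=\sum_j\theta_jD_j(n),\qquad T_n^\eta=\sum_j\theta_jD_j(n)\one[D_j(n)>\eta].
\]
Lemma~\ref{l1} shows that $\PP(\text{no }A_j\text{ occurs})\ge e^{-\lambda}-o(1)$ if $\lambda$ is bounded and, for every $\eta>0$,
\begin{itemize}
\item[(a)] $\sum_jEu_j(0)^2\to0$;
\item[(b)] $\sum_nT_nT_n^\eta\to0$ in probability;
\item[(c)] $\sum_{i,j}C_{ij}^-\sum_nE\big[D_i(n)D_j(n)\one[u_i(n-1)\ge\eta]\big]\to0$.
\end{itemize}
Condition (c) counts negative correlation only while one of the two alarms has conditional probability at least $\eta$.

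A \emph{boundary rule} has the form $M_j=\inf\{n:S_{nj}>b_j(n)\}$ with arbitrary $b_j(n)\in\mathbb Z\cup\{\infty\}$. Examples are the curtailed test of Wang and Boukai, one-sided group sequential designs without futility stopping, and the binomial maximized sequential test of Kulldorff et al.\ (2011). We measure the influence of the first patient by
\[
\iota=\max_{n\le N}\sum_j\big\{\PP(M_j\le n)-\PP(M_j\le n\mid X_{1j}=0)\big\}.
\]
This number depends on the marginal rates and the boundaries only.

\begin{thm}\label{t2}
For boundary rules with $p\to0$ and $\iota\to0$, and for arbitrary rates and joint laws,
\[
\PP(M>n)\ge\exp\Big(-\sum_j\PP(M_j\le n)\Big)-o(1)\qquad\text{uniformly in }n\le N.
\]
\end{thm}

\begin{proof}
Shortening the horizon does not increase $p$ or $\iota$, so we take $n=N$. The claim is trivial if $\lambda\to\infty$, so by passing to subsequences we may assume that $\lambda$ is bounded. Condition (a) holds because $\sum_jp_j^2\le p\lambda$.

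For (b), let $f_{xy}=\PP(A_j\mid\F_{n-1},X_{nj}=x,X_{n+1,j}=y)$. Moving a case earlier cannot cancel a crossing, so
\[
D_j(n)-E[D_j(n+1)\mid\F_{n-1}]=f_{10}-f_{01}\ge0 .
\]
Thus $T_n$ is a nonnegative supermartingale with $T_1\le\iota$, and $\max_nT_n\le\sqrt\iota$ with probability at least $1-\sqrt\iota$. On this event, if $\sqrt\iota<\eta/2$, then $D_j(n)>\eta$ forces $\theta_j<1/2$. Hence
\[
\sum_nT_nT_n^\eta\le\frac{2\sqrt\iota}{\eta}\sum_{j,n}\sigma_j^2D_j(n)^2,
\]
and (b) follows from \eqref{D}.

For (c), fix $i$ and let
\[
\mathcal E_n=\big\{\PP(S_{mi}>b_i(m)\text{ for some }n\le m\le N\mid\F_{n-1})\ge\eta\big\}.
\]
This is an upper tail event of $S_{n-1,i}$. It implies $u_i(n-1)\ge\eta$, and is equivalent to that inequality when $D_i(n)\ne0$. By Ville's inequality, $\PP(\bigcup_n\mathcal E_n)\le p_i/\eta$. Lemma~\ref{l2} now gives, for small $p$,
\[
\sum_n\frac{\PP(\mathcal E_n)}{n}\le\frac{8p_i}{\eta},\qquad S_{n-1,i}-n\theta_i\ge L\sigma_i\sqrt n\quad\text{on }\mathcal E_n,
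\]
where $L\to\infty$ depends only on $p/\eta$. By Lemma~\ref{l3}, on $\mathcal E_n$,
\[
C_{ij}^-\,E[D_j(n)\mid X_{1i},\dots,X_{n-1,i}]\le\frac{4p_j\sigma_i}{L\sqrt n}.
\]
The terms of (c) with this $i$ therefore sum to at most
\[
\frac{4\lambda}{L}\sum_nE\Big[\frac{\sigma_iD_i(n)\one_{\mathcal E_n}}{\sqrt n}\Big]
\le\frac{2\lambda}{L}\sum_nE\Big[\sigma_i^2D_i(n)^2+\frac{\one_{\mathcal E_n}}{n}\Big]
\le\frac{2\lambda p_i}{L}\Big(1+\frac8\eta\Big).
\]
Summing over $i$ proves (c).
\end{proof}

\begin{rem}\label{r1}
Suppose that $p\to0$, $\theta_j\le1/2$, $\lambda$ is bounded and $d\ge 2$. Then $\iota\to0$ whenever $\sum_j\PP(M_j<m)\to0$ for some $m$ with $m/\log d\to\infty$.

To see this, let $A$ be the event that stream $j$ exceeds its boundary at some time in $[m,n]$, and let $q=\PP(A)\le p_j$. This event is symmetric in the first $m$ patients. Hoeffding's lemma and Jensen's inequality give
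\[
\PP(A)-\PP(A\mid X_{1j}=0)=\frac{q\,E[S_{mj}-m\theta_j\mid A]}{m(1-\theta_j)}\le q\sqrt{\frac{2\log(1/q)}{m}} .
\]
Summing over $j$ and using concavity, $\iota\le\sum_j\PP(M_j<m)+O(\sqrt{(\log d)/m})$. No lower bound on the rates is needed, so rare side effects are included.

For a constant boundary, splitting the patients into blocks gives $\PP(M_j\le m)\le2p_j/\lfloor N/m\rfloor$. The curtailed test is therefore covered when $\log d=o(N)$. This special case concerns fixed-sample sums, and it is not where the novelty of the theorem lies.
\end{rem}

\section{General Increasing Rules}\label{s4}

Now let $A_j$ be any increasing event determined by $X_{1j},\dots,X_{Nj}$, with probability $p_j$. We need a pairwise restriction on the joint law.

\medskip\noindent\textbf{Condition B.} For a fixed $\kappa>0$, all $\theta_j$ lie in $[\kappa,1-\kappa]$. Whenever $C_{ij}<0$, both $\PP(X_{1i}=X_{1j}=1)$ and $\PP(X_{1i}=X_{1j}=0)$ are at least $\kappa$.

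\medskip
This keeps each correlation away from the least value that its margins allow (compare Condition~A of Wang and Boukai). It places no restriction on higher-order dependence. Let $\ell_j$ be the maximum of the Lyapunov sum $\sum_nE[D_j(n)^3]$ over all fixed orders in which the $N$ patients can be revealed.

\begin{thm}\label{t3}
Let the $A_j$ be increasing. Suppose that Condition~B holds, $p\to0$, $\log d=o(\log^2(1/p))$ and $\sum_j\ell_j\to0$. Then
\[
\PP(\text{no }A_j\text{ occurs})\ge e^{-\lambda}-o(1).
\]
\end{thm}

\begin{proof}
As before, we may assume that $\lambda$ is bounded. Discard the events with $p_j<p/d$, whose total probability is at most $p$. Choose $\eps$ so that
\[
\eps\log(1/p)\to\infty,\qquad \eps\sqrt{\log(d/p)}\to0 .
\]
Select each patient independently with probability $1-\eps$. Replace the selected patients by independent copies, and put the selection and the copies in $\F_0$. This does not change the joint law of the $A_j$. We check (a)--(c) for the resulting martingales.

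The number $Eu_j(0)^2$ is the probability that $A_j$ holds both before and after each patient is resampled with probability $\eps$. By hypercontractivity on the biased cube (see Diaconis and Saloff-Coste, 1996), it is at most $p_j^{1+c\eps}$ with $c=c(\kappa)>0$. So $\sum_jEu_j(0)^2\le\lambda p^{c\eps}\to0$, which is (a).

We have $T_n\le\sum_ju_j(n-1)$, and the maximum of the latter over $n$ is bounded in probability. Also $E\sum_nT_n^\eta\le\eta^{-2}\sum_j\ell_j\to0$. This gives (b).

Finally, let $C_{ij}<0$. Let $G(t)$ be the probability of $A_i\cap A_j$ when $C_{ij}$ is replaced by $tC_{ij}$ and the margins are kept. Then
\[
C_{ij}^-\sum_nE[D_i(n)D_j(n)]=E[u_i(0)u_j(0)]-\PP(A_i\cap A_j)=G(1-\eps)-G(1).
\]
By Lemma~\ref{l4} this is at most $K(\kappa)\,\eps\,p_ip_j\sqrt{\log(d/p)}$. Summing over $i,j$ proves (c).
\end{proof}

\begin{rem}\label{r2}
Suppose that each $A_j$ depends only on the counts in consecutive batches of $b$ patients, that $\lambda$ is bounded, and that $N\log(1/p_j)=o(b^2)$ uniformly in $j$. Under Condition~B we then have $\sum_j\ell_j\to0$. This covers CUSUM charts, scan statistics and run rules applied to such batch counts.

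Indeed, $D_j(n)\le K/\sqrt r$ if at least $r$ patients of the batch of $n$ are unrevealed. By \eqref{D}, such patients contribute at most $Kp_j/\sqrt r$ to $\ell_j$. Next, $ED_j(n)$ is constant within a batch, and
\[
\sum_nED_j(n)=\sigma_j^{-2}\operatorname{Cov}(\one_{A_j},S_{Nj})\le Kp_j\sqrt{N\log(1/p_j)} .
\]
The remaining patients contribute at most $r/b$ times this sum. Let $r\to\infty$ slowly.
\end{rem}

\section{On the Type I Error and the ASN}\label{s5}

Let $ASN=E\min\{M,N\}$. Following Wang and Boukai, write $L_1=\sum_{n=1}^N\prod_j\PP(M_j\ge n)$ for its value under independence. For two side effects they obtain $ASN\ge L_1$ when the correlation is nonnegative.

\begin{cor}\label{c1}
Suppose that, at the rates $\theta_j^0$, the rules satisfy the assumptions of Theorem~\ref{t2}, or those of Theorem~\ref{t1} with $a\to0$ and $N<\infty$. Then
\[
\sup\ \PP\big(M_j\le N\text{ for some }j\text{ with }\theta_j\le\theta_j^0\big)=1-\prod_j(1-p_j)+o(1).
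\]
Here the supremum is over all laws on $\{0,1\}^d$, and $p_j$ is computed at $\theta_j^0$. Moreover, $ASN\ge L_1-o(N)$ uniformly over the laws with margins $\theta_j^0$.
\end{cor}

\begin{proof}
Raise each rate $\theta_j\le\theta_j^0$ to $\theta_j^0$ by independently changing zeros to ones. This cannot remove an alarm. Replace the other streams by independent streams of rate $\theta_j^0$. Now apply the theorem and $e^{-\lambda}\ge\prod_j(1-p_j)$. Independent streams give the matching lower bound. For the ASN, apply the theorem at each horizon $n<N$ and sum.
\end{proof}

Thus $\alpha^*=-\log(1-\alpha)$ is asymptotically the largest total level that such rules can spend in a size $\alpha$ test of \eqref{hyp}. This determines the optimal detection time, including its constant term.

Fix $\alpha\in(0,1)$ and common rates $0<\theta^0<\vartheta<1$. Call $(\tau_1,\dots,\tau_d)$ \emph{valid} if each $\tau_j$ is a stopping time of stream $j$ and $\PP(\min_j\tau_j<\infty)\le\alpha$ for every joint law with margins $\theta^0$.

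\begin{cor}\label{c2}
Suppose that the ratio of $\log(\vartheta/\theta^0)$ to $\log\{(1-\vartheta)/(1-\theta^0)\}$ is irrational. As $d\to\infty$, there are valid Wald tests $(M_1,\dots,M_d)$, each of level $(1+o(1))\alpha^*/d$, such that
\[
\max_jE_\vartheta M_j=\inf_{\text{\rm valid}}\ \max_jE_\vartheta\tau_j+o(1).
\]
\end{cor}

\begin{proof}
Let $M(a)$ be Wald's test with threshold $1/a$. Renewal theory (Woodroofe, 1982) gives constants $\zeta,I>0$ and $\varrho$ such that, as $a\to0$,
\[
\PP_{\theta^0}(M(a)<\infty)\sim\zeta a,\qquad E_\vartheta M(a)=I^{-1}\{\log(1/a)+\varrho\}+o(1).
\]
Moreover, $M(a)$ minimizes $E_\vartheta\tau$ among stopping times with $\PP_{\theta^0}(\tau<\infty)\le\PP_{\theta^0}(M(a)<\infty)$ (Chow, Robbins and Siegmund, 1971).

Put $a_\pm=(1\pm\eps)\alpha^*/(\zeta d)$. By Theorem~\ref{t1}, the tests $M(a_-)$ are valid for large $d$. Conversely, validity under independence forces some $\tau_j$ to have level at most $\alpha^*/d$. For large $d$ this gives $E_\vartheta\tau_j\ge E_\vartheta M(a_+)$. The expectations of $M(a_-)$ and $M(a_+)$ differ by $O(\eps)+o(1)$. Let $\eps\to0$ slowly.
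\end{proof}

\section{Analysis of Two Examples}\label{s6}

\noindent\textbf{Example 1.}
Fix an integer $r\ge0$. Index the side effects by the nonzero vectors $j\in\mathbb F_2^{N-r}$. Let $\xi_1,\xi_2,\dots$ be independent and uniform in $\mathbb F_2^{N-r}$, and put $X_{nj}=\one[\langle j,\xi_n\rangle=0]$. The side effects have rate $1/2$ and are pairwise independent.

Let stream $j$ raise an alarm if $S_{Nj}=N$. Then $p_j=2^{-N}$ and $\lambda\to2^{-r}$. No alarm occurs exactly when $\xi_1,\dots,\xi_N$ span the space, so
\[
\PP(M>N)=\prod_{k=r+1}^N(1-2^{-k})\longrightarrow\prod_{k>r}(1-2^{-k})<\exp(-2^{-r}).
\]
This rule is a boundary rule, and it is also Wald's test with $\vartheta=1$. So Theorem~\ref{t1} fails at $\vartheta=1$, and the conditions $\iota\to0$ and $\sum_j\ell_j\to0$ cannot be omitted from Theorems~\ref{t2} and~\ref{t3}.

\medskip\noindent\textbf{Example 2.}
Take one stream $(\xi_n)$ of rate $1/2$, divided into $2m$ batches of size $m^3$. Let $m$ side effects equal $\xi$, and let $m$ others equal $1-\xi$.

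For $k\le m$, let $A_k$ be an upper tail event for the count of $\xi$ in batch $k$. Let $A_k'$ be an upper tail event for the count of $1-\xi$ in batch $m+k$. Choose both with probability $(1+o(1))/m$, and put
\[
A_{m+k}=A_k'\setminus(A_1\cup\dots\cup A_m).
\]
Every $A_j$ is increasing in its own stream. As $m\to\infty$ we have $\lambda\to1+e^{-1}$, while the probability of no alarm tends to $e^{-2}<\exp(-1-e^{-1})$.

By Remark~\ref{r2}, all assumptions of Theorem~\ref{t3} hold except the bound on the cell probabilities in Condition~B. So general increasing rules need some restriction on the dependence, whereas the boundary rules of Theorem~\ref{t2} need none.

\section{Summary and Discussion}

Under the assumptions of Theorems~\ref{t1}--\ref{t3}, independence is asymptotically the least favorable joint law. A design calibrated for independent side effects then keeps its Type~I error in the limit, and no larger total level is valid. At $\alpha=0.05$ the numerical gain over Bonferroni's rule is small, since $\alpha^*=0.0513$. The main content is that the worst case is now identified. When $\lambda\ge1$, as in screening programs that accept a few false signals, the union bound gives nothing, whereas the theorems keep the probability of no false signal above $e^{-\lambda}-o(1)$.

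The results are asymptotic. Our proofs do not give error bounds of practical size, and the function $\omega$ in Theorem~\ref{t1} decays very slowly. We have not determined the least favorable law for fixed $d$. We also do not know whether the bound holds for a constant boundary $k$ when $\log d$ is proportional to $N$ and $k/N$ stays strictly between $\theta$ and $1$. Example~1 shows that it fails when $k=N-1$.

\section{Technical Derivations}

\noindent\textbf{A.1} The first lemma is a martingale analogue of Slepian's comparison. We allow $\F_0$ to contain randomization independent of the patients, and each $A_j$ to depend on it.

\begin{lemma}\label{l1}
Let each $A_j$ be increasing in stream $j$. If $\lambda$ is bounded and conditions (a)--(c) of Section~\ref{s3} hold for every $\eta>0$, then $\PP(\text{no }A_j\text{ occurs})\ge e^{-\lambda}-o(1)$.
\end{lemma}

\begin{proof}
Fix $z\in(0,1)$ and $B\ge1$. Constants $K$ depend only on $z$ and $B$. Fix $0<\zeta\le\eta\le1$ such that $\eps:=B\zeta/\{\eta(1-z)\}\le1/4$. Let $\Psi_n=\prod_j(1-zu_j(n))$. Then
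\[
\frac{\Psi_n}{\Psi_{n-1}}=\prod_j(1-\xi_j),\qquad \xi_j=g_j(X_{nj}-\theta_j),\qquad g_j=\frac{zD_j(n)}{1-zu_j(n-1)}\le\frac{D_j(n)}{1-z},
\]
and all factors are positive.

Condition on $\F_{n-1}$ and suppose that $\sum_ju_j(n-1)\le B$. Since $\theta_jD_j(n)\le u_j(n-1)$, we have $T_n\le B$. Split the indices into three sets:
\[
\mathcal B=\{j:D_j(n)>\zeta\},\qquad \mathcal A=\{j\notin\mathcal B:u_j(n-1)\ge\eta\},\qquad \mathcal R=(\mathcal A\cup\mathcal B)^c.
\]
Put $x=\sum_{\mathcal A}\xi_j$, $y=\sum_{\mathcal R}\xi_j$, $Q=\sum_{\mathcal A\cup\mathcal R}\xi_j^2$ and $\Pi=\prod_{\mathcal A\cup\mathcal R}(1-\xi_j)$.

As $|\mathcal A|\le B/\eta$, we have $|x|\le\eps$. Also $|\xi_j|\le\eps$ for $j\notin\mathcal B$. Using $|\log(1-h)+h+h^2/2|\le\eps h^2$ for $|h|\le\eps$, and then $e^h\ge1+h$,
\begin{align*}
\Pi&\ge(1-x)\exp\{-y+(\tfrac12-\eps)x^2-(\tfrac12+\eps)Q\}\\
&\ge(1-x)(1-y)+(\tfrac12-2\eps)x^2-(\tfrac12+2\eps)Q.
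\end{align*}
Let $\nu=\sum_{i\in\mathcal A}\sum_jg_ig_jC_{ij}^-$. Then $E[xy]\ge-\nu$ and $Ex^2\ge\sum_{\mathcal A}E\xi_j^2-\nu$. Hence
\[
E\Pi\ge1-\delta_n,\qquad \delta_n:=2\nu+4\eps\sum_{\mathcal A}E\xi_j^2+\sum_{\mathcal R}E\xi_j^2 .
\]
Next let $\beta=\sum_{\mathcal B}g_j\theta_j\le KT_n^\zeta$. Factoring out $\prod_{\mathcal B}(1+g_j\theta_j)$ shows that
\[
\prod_{\mathcal B}(1-\xi_j)\ge(1+\beta)\Big(1-\sum_{\mathcal B}g_jX_{nj}\Big).
\]
Since $0\le\Pi\le e^{T_n/(1-z)}\le1+KT_n$, it follows that
\begin{equation}\label{step}
E[\Psi_n/\Psi_{n-1}\mid\F_{n-1}]\ge(1+\beta)\{1-\delta_n-(1+KT_n)\beta\}\ge1-K\delta_n-KT_nT_n^\zeta .
\end{equation}

To bound the contribution of $\mathcal R$, let $\psi(h)=h^2$ on $[0,2\eta]$, continued by its tangent line. Then $\psi(u_j(n))$ is a nonnegative submartingale with final mean at most $4\eta p_j$. Its conditional mean increment equals $\sigma_j^2D_j(n)^2$ when $j\in\mathcal R$. Together with \eqref{D} and (c), this gives
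\[
\sum_nE\delta_n\le K(\eps+\eta)\lambda+o(1).
\]

Stop at the first $n<N$ for which $\sum_ju_j(n)>B$ or $\sum_{m\le n+1}T_mT_m^\zeta>\eps$. This is a stopping time. By Ville's inequality and (b), stopping occurs with probability at most $\lambda/B+o(1)$. Summing \eqref{step} up to that time and using $0\le\Psi_n\le1$,
\[
E\Psi_N\ge E\Psi_0-\lambda/B-K(\eps+\eta)(1+\lambda)-o(1).
\]
By (a) and Jensen's inequality,
\[
E\Psi_0\ge E\exp\Big(-\sum_ju_j(0)\Big)-\sum_jEu_j(0)^2\ge e^{-\lambda}-o(1).
\]
Also $E\Psi_N\le\PP(\text{no }A_j\text{ occurs})+1-z$. Take the limit along the sequence, and then let $\zeta\to0$, $\eta\to0$, $B\to\infty$ and $z\to1$, in this order.
\end{proof}

\medskip\noindent\textbf{A.2} The next two lemmas were used for Theorem~\ref{t2}.

\begin{lemma}\label{l2}
Let $S_m$ be the partial sums of a Bernoulli$(\theta)$ stream, and let $\sigma^2=\theta(1-\theta)$.
\begin{itemize}
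\item[(i)] For every $L>0$ there is $q>0$, not depending on $n$ or $\theta$, such that every integer $0\le k\le n-1$ with $\PP(S_{n-1}\ge k)\le q$ satisfies $k-n\theta\ge L\sigma\sqrt n$.
\item[(ii)] If finitely many events $F_m\in\sigma(S_m)$, $m\ge1$, satisfy $\PP(\bigcup_mF_m)\le q\le1/2$, then $\sum_m\PP(F_m)/m\le8q$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Otherwise there is a sequence with $k<n\theta+L\sigma\sqrt n$ and $\PP(S_m\ge k)\to0$, where $m=n-1\ge k\ge1$. Along a subsequence, one of three cases holds.
\begin{itemize}
\item If $m\sigma^2\to\infty$, the central limit theorem gives a contradiction.
\item If $\theta>1/2$ and $m(1-\theta)$ is bounded, then $\PP(S_m=m)$ is bounded below.
\item If $\theta\le1/2$ and $m\theta$ is bounded, then $k$ is bounded, and $k\ge1$ keeps $m\theta$ away from zero. So $\PP(S_m=k)\ge(m\theta/k)^k4^{-m\theta}$ is bounded below.
\end{itemize}

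(ii) Let $O=\sum_m\one_{F_m}/m$. For $m\le m'$, the maximal correlation of $S_m$ and $S_{m'}$ is $\sqrt{m/m'}$ (Dembo, Kagan and Shepp, 2001). Hence
\[
\operatorname{Var}O\le\sum_m\frac{\PP(F_m)}{m}\sum_{m'}\frac1{m'}\sqrt{\frac{\min\{m,m'\}}{\max\{m,m'\}}}\le4EO .
\]
By the Cauchy--Schwarz inequality, $q\ge\PP(O>0)\ge EO/(EO+4)$, which gives the claim.
\end{proof}

Lemma~4 of Wang and Boukai (2024) observes that the sign of the correlation of two binary streams decides how their stopping times are associated. The following is a quantitative counterpart in the negative case.

\begin{lemma}\label{l3}
Suppose that stream $j$ follows a boundary rule with $p_j\le1/4$. Then, on the event $\{S_{n-1,i}>n\theta_i\}$,
\[
C_{ij}^-\,E[D_j(n)\mid X_{1i},\dots,X_{n-1,i}]\le\frac{4p_j\sigma_i^2}{S_{n-1,i}-n\theta_i}.
\]
\end{lemma}

\begin{proof}
Assume that $C_{ij}<0$. For $s\in\mathbb Z$ let
\[
h(s)=\PP\big(s+S_{mj}-S_{nj}>b_j(m)\text{ for some }n\le m\le N\big).
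\]
Then $h$ is nondecreasing, $Eh(S_{nj})\le p_j$, and $D_j(n)\le h(S_{n-1,j}+1)-h(S_{n-1,j})$. The sequence $1-h$ is log-concave. Indeed, it arises from the constant $1$ by repeated Bernoulli convolution and restriction to half-lines.

Let $\beta_x=\PP(X_{1j}=1\mid X_{1i}=x)$, so that $\beta_0-\beta_1=C_{ij}^-/\sigma_i^2$. Let $H(k)=E[h(S_{nj})\mid S_{ni}=k]$. Given $S_{ni}=k$, the count $S_{nj}$ is a sum of independent $\mathrm{Bin}(k,\beta_1)$ and $\mathrm{Bin}(n-k,\beta_0)$ variables. Therefore
\begin{equation}\label{H}
H(k)-H(k+1)=(\beta_0-\beta_1)\,E[h(S_{n-1,j}+1)-h(S_{n-1,j})\mid S_{n-1,i}=k]\ge0 .
\end{equation}
The conditional laws at $k-1$, $k$ and $k+1$ share a sum $R$ of $n-2$ independent Bernoulli variables. The sequence $q_s=E[1-h(R+s)]$ is log-concave, and direct expansion gives
\[
(1-H(k))^2-(1-H(k-1))(1-H(k+1))=(\beta_0-\beta_1)^2(q_1^2-q_0q_2)\ge0 .
\]

Let $k_0=\lceil n\theta_i\rceil$. Since $\PP(S_{ni}\le k_0)\ge1/2$ (Kaas and Buhrman, 1980), we have $H(k_0)\le2p_j\le1/2$. Thus $\varphi=-\log(1-H)$ is nonnegative, nonincreasing and convex on $\{k_0,\dots,n\}$, with $\varphi(k_0)\le4p_j$. For $n\theta_i<k\le n-1$,
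\[
H(k)-H(k+1)\le\varphi(k)-\varphi(k+1)\le\frac{\varphi(k_0)}{k+1-k_0}\le\frac{4p_j}{k-n\theta_i}.
\]
Combine this with \eqref{H}, noting that the law of $S_{n-1,j}$ given stream $i$ depends only on $S_{n-1,i}$.
\end{proof}

\medskip\noindent\textbf{A.3} The last lemma rests on a one-sided bound for second-order Fourier coefficients. It is close in spirit to the correlation inequality of Chakrabarti and Regev (2012).

\begin{lemma}\label{l4}
Under Condition~B, let $C_{ij}<0$, let $A_i,A_j$ be increasing, and let $0<q=p_ip_j\le1/e$. Then the function $G$ in the proof of Theorem~\ref{t3} satisfies
\[
-G'(t)\le K(\kappa)\,q\sqrt{\log(1/q)},\qquad 1/2\le t\le1 .
\]
\end{lemma}

\begin{proof}
First let $f,g$ be indicators on the uniform cube $\{\pm1\}^m$, with means $\mu_f,\mu_g>0$. Define the matrices
\[
\Phi=\mu_f^{-1}E[f(x)xx^\top]-I,\qquad \Theta=\mu_g^{-1}E[g(x)xx^\top]-I.
\]
Their negative parts $\Phi_-$ and $\Theta_-$ have operator norm at most $1$.

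We use the Hanson--Wright bound in the following form (see Rudelson and Vershynin, 2013). There is an absolute constant $c>0$ such that
\[
\log E\exp\{c(x^\top Ax-\tr A)\}\le \tfrac c2\|A\|_{HS}^2
\]
for all symmetric $A$ of operator norm at most $1$. By Jensen's inequality,
\[
\tr(\Phi A)\le c^{-1}\log(1/\mu_f)+\tfrac12\|A\|_{HS}^2 ,
\]
and likewise for $\Theta$. Taking $A=-\Phi_-$ gives $\|\Phi_-\|_{HS}^2\le2c^{-1}\log(1/\mu_f)$, and similarly for $\Theta_-$. Taking $A=\Theta_-$ then bounds $\tr(\Phi\Theta_-)$ from above, and symmetrically $\tr(\Theta\Phi_-)$. Since $\tr\{(\Phi+\Phi_-)(\Theta+\Theta_-)\}\ge0$, we conclude that
\begin{equation}\label{lev2}
2\sum_{|U|=2}\hat f(U)\hat g(U)=\mu_f\mu_g\tr(\Phi\Theta)\ge-K\mu_f\mu_g\log\frac1{\mu_f\mu_g},
\end{equation}
where $\hat f,\hat g$ are the Fourier--Walsh coefficients.

Now $G'(t)$ is $C_{ij}$ times the expected number of patients pivotal for both events. So $0\le G(t)\le G(0)=q$ on $[0,1]$. Code the two side effects as $x,y\in\{\pm1\}$. At any $t\in[0,1]$ all four cells have probability at least $\kappa^2$. The pair law is thus a mixture that contains the uniform law with weight $4\kappa^2$. Changing $t$ to $t+h$ amounts to multiplying that component by $1+\rho xy$, where $\rho=hC_{ij}/\kappa^2$.

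Condition on which patients come from the uniform component and on the outcomes of the others. The two events become indicators $f,g$ on a uniform cube, and
\[
G(t+h)=E\sum_U\rho^{|U|}\hat f(U)\hat g(U).
\]
In particular $G(t)=E[\mu_f\mu_g]$. The function $x\log(1/x)$ is concave, and it is increasing on $[0,1/e]$. So \eqref{lev2} gives $G''\ge-Kq\log(1/q)$ on $[0,1]$. By Taylor's formula, for $t\ge1/2\ge h>0$,
\[
q\ge G(t-h)-G(t)\ge-hG'(t)-Kh^2q\log(1/q).
\]
Take $h=1/\{2\sqrt{\log(1/q)}\}$.
\end{proof}

\end{document}
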